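# Accelerating the Stochastic Average Gradient Method with Random Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic average gradient (SAG) method for minimizing an average of $n$ smooth convex functions. Schmidt, Le Roux and Bach proved that a constant step size gives an $O(1/k)$ rate, and an $O((n+\kappa)\log(1/\varepsilon))$ complexity when the average is strongly convex with condition number $\kappa$. We show that both rates improve polynomially when only the step sizes are changed. With an explicit random schedule drawn before the run, the last iterate has expected error $\tilde O(n^{q-1}/k^{q})$, where $q=40/31>1.29$. The same schedule has complexity $\tilde O(n+n^{0.225}\kappa^{0.775})\log(1/\varepsilon)$ on strongly convex problems, without using the strong-convexity constant. The exponent $q$ exceeds the silver exponent $\log_2(1+\sqrt2)\approx1.2716$, which deterministic schedules cannot exceed even with exact gradients.

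## 1 Introduction

Many data-fitting tasks, including least-squares and logistic regression, take the form

$$
\min_{x\in\mathbb R^p}\; g(x):=\frac1n\sum_{i=1}^n f_i(x),
$$

with smooth convex $f_i$ and large $n$. A full gradient (FG) step evaluates all $n$ gradients. A stochastic gradient (SG) step evaluates one, but its noise slows convergence. The SAG method [1] evaluates one gradient and remembers the others. At iteration $k\ge1$ it draws $i_k$ uniformly and independently from $\{1,\dots,n\}$ and sets

$$
y_i^k=\begin{cases}f_i'(x^{k-1})&\text{if } i=i_k,\\ y_i^{k-1}&\text{otherwise,}\end{cases}
\qquad
x^k=x^{k-1}-\frac{\alpha_k}{n}\sum_{i=1}^n y_i^k. \tag{1}
$$

Theorem 1 of [1] treats $\alpha_k=1/(16L)$, where $L$ is the Lipschitz constant of the $f_i'$. It gives an $O(1/k)$ rate for the averaged iterate. When $g$ is $\mu$-strongly convex, it gives the rate $(1-\min\{\mu/16L,\,1/8n\})^k$. Its authors ask whether SAG can be accelerated without solving regularized subproblems, and whether acceleration can preserve its adaptivity to $\mu$.

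We show that *iteration (1) itself achieves a partial acceleration with both properties*. It needs no momentum term, regularization, function values or change in sampling. The proof uses the feature that makes SAG biased: its direction is always the slope of an affine lower bound on $g$. This lets us compare a step with iterates computed much later, as the analysis of long steps requires.

Section 2 reviews related work, and Section 3 states the result. Section 4 specifies the schedule, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Related Work

**Analyses of SAG.** Morin and Giselsson [2] prove convergence for constant steps below $1/(2L)$. Zhu, Heath and Mitra [3] give a short high-probability analysis with smaller steps. Neither improves the order in $k$ or $\kappa=L/\mu$ obtained in [1]. Appendix A shows that steps of size $O(1/L)$ cannot do so.

**Accelerated finite-sum methods.** Catalyst [4] and Katyusha [5] reach the complexity $\tilde O(n+\sqrt{n\kappa})$ by adding extrapolation and auxiliary sequences. That is better than our bound, but it is a guarantee for different iterations.

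**Long steps.** Altschuler and Parrilo [6] showed that the silver schedule gives the FG method an $O(k^{-\log_2(1+\sqrt2)})$ rate. Zhang and Jiang [7] and Grimmer, Shu and Wang [8] build such schedules by joining two blocks with a long step. Wang et al. [9] treat proximal steps. Our block inequality is modelled on the primitive schedules of [7] and the $s$-composable schedules of [8], and our join with $\gamma=1$ is the analogue of theirs. Bai and Zhou [10] use a silver phase in SG methods with bounded variance.

**Lower bounds and randomization.** The silver exponent is optimal for deterministic FG schedules, by Ye and Liu [11] and Jeong and Hong [12]. Random steps do better on separable functions [13]. The recent paper [14] shows that they also do better for the FG method on general smooth convex functions, by randomizing the composition of blocks. That idea, and the fact that the silver exponent can be exceeded when $n=1$, are due to [14]. Our contribution is an explicit rate of this kind for stale, biased, sampled gradients, with only a factor $n^{q-1}$ in the bound.

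**Other ingredients.** Viewing a gradient table as a lower model is familiar from MISO [15]. Sharing a budget among geometric scales to adapt to an unknown constant is standard in restart schemes [16].

## 3 Convergence Analysis

We use the assumptions of [1]. Each $f_i$ is convex and differentiable, each $f_i'$ is $L$-Lipschitz, and $g$ has a minimizer $x^*$. We write $R=\|x^0-x^*\|$ and initialize $y_i^0=f_i'(x^0)$, which costs one pass. Expectations are over the indices and the step sizes, which are independent of each other.

**Theorem 1.** *Let $q=40/31$. There is an absolute constant $C$ with the following property. For $k\ge Cn\log(2n)$, draw $\alpha_1,\dots,\alpha_k\ge0$ from the distribution of Section 4, which depends only on $n$, $L$ and $k$. Then the SAG iterations (1) satisfy*

$$
\mathbb E[g(x^k)]-g(x^*)\le C\,LR^2\,\frac{n^{q-1}\log^3k}{k^{q}}.
$$

*If $g$ is also $\mu$-strongly convex and $\kappa=L/\mu$, the same step sizes give*

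$$
\mathbb E[g(x^k)]-g(x^*)\le 6LR^2\,2^{-k/K},\qquad
K=C\left[n\log(2n)+n^{0.225}\kappa^{0.775}\log^3(2\kappa)\right].
$$

The proof is in Appendix B. We first show that logarithmically many passes of SAG, with slowly increasing steps, satisfy almost exactly the inequality obeyed by a proximal step. We then join such blocks by long steps. The longest of these steps violate the inequality when taken alone, but the violation cancels in expectation against a few cheaper alternatives.

Up to logarithms, the first bound is $(LR^2/k)(n/k)^{q-1}$. It improves on $LR^2/k$ by a power of the number of passes. Similarly, the second bound gains a factor $(\kappa/n)^{0.225}$ on ill-conditioned problems. Table 1 compares the resulting complexities.

| Method | Step sizes | Evaluations of $f_i'$ |
|---|---|---|
| FG | constant | $n\kappa$ |
| FG [6, 12] | best deterministic schedule | $n\kappa^{0.786\ldots}$ |
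| SAG [1] | constant | $n+\kappa$ |
| **SAG (Theorem 1)** | **random schedule** | $n+n^{0.225}\kappa^{0.775}$ |
| Methods with extrapolation [4, 5] | — | $n+\sqrt{n\kappa}$ |

*Table 1: Complexities up to logarithmic factors. For general convex problems, the FG rows and Theorem 1 hold with $LR^2/\varepsilon$ in place of $\kappa$.*

## 4 Implementation Details

We split iteration (1) into a *refresh*, which updates one $y_i$, and a *move*, which updates $x$. A *block* is an alternating sequence of these operations that begins and ends with a refresh. Its *mass* is the sum of its step sizes.

Fix a level $J\in\{0,1,2,\dots\}$ and set

$$
N=J+\lceil\log_2n\rceil+1,\qquad M=M_J=400nN,\qquad \delta=2^{-25N},\qquad \lambda_0=\frac{M}{8L}.
$$

### 4.1 Base blocks

Let $c_1=\delta$ and $c_s=\min\{(c_1+\dots+c_{s-1})/(4n),\,1\}$ for $s\ge2$. The base block of mass $\lambda\le\lambda_0$ consists of $M$ refreshes separated by moves of sizes

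$$
a_s=\frac{\lambda c_s}{c_1+\dots+c_{M-1}},\qquad s=1,\dots,M-1. \tag{2}
$$

### 4.2 Joining blocks with long steps

Larger blocks are built recursively. The variable $t$ records the mass used so far.

**Algorithm 1: Block$(\Lambda)$.**

1. If $\Lambda\le\lambda_0$, run the base block of mass $\Lambda$ and return.
2. Run Block$(\Lambda/3)$ and set $t=\Lambda/3$.
3. While $t<0.6\Lambda$, draw $j\in\{0,\dots,5\}$ with probability proportional to $w_j$.
   - If $j=0$, run Advance$(t,\Lambda,4/3)$ and return.
   - Otherwise run Advance$(t,(1+\sigma_j)t,\gamma_j)$ and replace $t$ by $(1+\sigma_j)t$.
4. Run Advance$(t,\Lambda,1)$.

**Advance$(t,T,\gamma)$** makes one move of size $h$ and then runs Block$(\lambda)$, where

$$
h=\frac{\gamma t\,(T-t)}{T+\gamma t},\qquad \lambda=\frac{T\,(T-t)}{T+\gamma t}. \tag{3}
$$

Note that $h+\lambda=T-t$. Table 2 lists $\sigma_j$ and $\gamma_j$. With $A_j=(1+\gamma_j)(\gamma_j+\sigma_j)$ and $B_j=(1+\gamma_j)(1+\sigma_j)$, the weights are defined exactly by

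$$
w_0=1,\qquad w_1B_1=\tfrac79,\qquad w_{j+1}B_{j+1}=w_jA_j\ \ (j=1,2,3),\qquad w_5=w_4A_4. \tag{4}
$$

| $j$ | $\sigma_j$ | $\gamma_j$ | $A_j$ | $B_j$ | $w_j\le$ | $\xi_j\le$ |
|---|---|---|---|---|---|---|
| 1 | 0.2 | 1 | 2.4 | 2.4 | 0.325 | 0.0279 |
| 2 | 0.1 | 0.8 | 1.62 | 1.98 | 0.393 | 0.0333 |
| 3 | 0.045 | 0.7 | 1.2665 | 1.7765 | 0.359 | 0.0261 |
| 4 | 0.019 | 0.5 | 0.7785 | 1.5285 | 0.297 | 0.0194 |
| 5 | 0.0065 | 0 | 0.0065 | 1.0065 | 0.232 | 0.0152 |

*Table 2: Constants of the schedule. The quantities $\xi_j$ are defined in Appendix B.5.*

### 4.3 The schedule when $\mu$ is not known

A *cycle of level $J$* is Block$(\Lambda_J)$ with $\Lambda_J=2^JM_J/(8L)$, followed by a move of size zero. Every refresh in a cycle is followed by exactly one move, so a cycle is a sequence of iterations (1). Lemma 6 shows that its expected length is at most

$$
K_J=124\cdot2^{\beta J}M_J,\qquad \beta=1/q=0.775.
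$$

Put $D_J=2(J+1)(J+2)K_J$. Given $k$, concatenate $\lfloor k/D_J\rfloor$ independent cycles of level $J$, for $J=0,1,2,\dots$ in that order. Since $\sum_{J\ge0}1/((J+1)(J+2))=1$, the expected total length is at most $k/2$.

If the length exceeds $k$, redraw the whole schedule. Otherwise pad it with zeros to length $k$. None of this requires evaluating a gradient.

## 5 Discussion

**Size of the improvement.** The gain is polynomial in $k/n$ or $\kappa/n$, but the constants are large, and we make no claim about practical performance. When $\kappa$ is within logarithmic factors of $n$ or smaller, the constant-step bound of [1] can be better.

**Dependence on the horizon.** Unlike a constant step size, our schedule uses the budget $k$. The guarantee concerns $x^k$, and the iterates just after a long step may be much worse.

**The best exponent.** We do not claim that $40/31$ is optimal, and we do not reach the $n+\sqrt{n\kappa}$ complexity of methods with extrapolation. By Appendix A, doing so with step sizes alone would also give a fully accelerated random schedule for the plain FG method.

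## Appendix A: Comparison of convergence rates

### A.1 Short steps

Suppose that $0\le\alpha_j\le c/L$ for all $j$. Put $\Gamma=ck/L$ and $s=R/(2\Gamma+1/L)$. Let every $f_i$ be the Huber function equal to $s|x|-s^2/(2L)$ for $|x|\ge s/L$ and to $Lx^2/2$ otherwise.

Starting from $x^0=R$, all stored gradients equal $s$, and the iterates stay at or above $R-\Gamma s=\Gamma s+s/L$. Hence

$$
g(x^k)-g(x^*)\ge \frac{LR^2}{4ck+2}.
$$

Similarly, for $f_i(x)=\mu x^2/2$, induction gives $(1-cj/\kappa)R\le x^j\le R$ for $j\le\kappa/c$. So short steps can improve neither the order $1/k$ nor the order $\kappa$.

### A.2 Full gradient methods

For $n=1$, SAG is the FG method. By [12, Theorem 1.1], every deterministic schedule then has worst-case error at least a constant times $LR^2k^{-\log_2(1+\sqrt2)}$. Thus Theorem 1 would be false for deterministic schedules.

For general $n$, take $f_1=f$ and $f_2=\dots=f_n=0$. Between two draws of index 1, SAG moves along a single gradient of $f$. It is therefore the FG method on $f$ with random step sizes, using $1+k/n$ gradients on average. Since $g=f/n$, a bound $n^{q-1}/k^q$ for SAG gives the bound $(k/n)^{-q}$ for this randomized FG method.

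## Appendix B: Proof of the theorem

### B.1 Problem set-up and notation

We normalize $g(x^*)=0$. Each stored $y_i$ is the slope of the tangent $\ell_i\le f_i$ at the point where it was computed. The *state* $\theta$ consists of $x$ and these tangents, which are used only in the analysis. Write

$$
\ell=\frac1n\sum_i\ell_i,\qquad v=\frac1n\sum_iy_i,\qquad m=\ell(x),\qquad e=g(x)-m\ge0.
$$

A nonnegative function $\psi$ with $L$-Lipschitz gradient satisfies $\|\psi'\|^2\le2L\psi$. Applying this to $f_i-\ell_i$ and to $g-\ell$ gives

$$
\frac1n\sum_i\|f_i'(x)-y_i\|^2\le2Le,\qquad \|g'(x)-v\|^2\le2Le. \tag{5}
$$

A move $x^+=x-av$ gives $m^+=m-a\|v\|^2$. Convexity and smoothness of $g-\ell$, together with (5), give

$$
a\langle v,g'(x^+)-v\rangle\le e-e^+,\qquad e^+\le2e+La^2\|v\|^2. \tag{6}
$$

Define the *work* of this move to be $2am-a^2\|v\|^2$. Consider any sequence of operations leading from $x$ to $x'$, with mass $\Delta>0$ and total work $W$. Let $\bar\ell\le g$ be the average of the models $\ell$ used in its moves, weighted by step size. Expanding the square in each move and summing yields

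$$
\|x'-u\|^2+W=\|x-u\|^2+2\Delta\bar\ell(u)\le\|x-u\|^2+2\Delta g(u). \tag{7}
$$

This holds on every sample path and for all $u$ simultaneously.

Let $g_\tau(x)=\min_u\{g(u)+\|u-x\|^2/(2\tau)\}$ be the Moreau envelope. For a fixed state, put

$$
\phi(\tau)=\frac{2(g(x)-g_\tau(x))}{\tau},\qquad \chi(\tau)=\|v\|^2-\phi(\tau).
$$

Because $\|u-x\|^2/\tau$ is jointly convex in $(u,\tau)$, the envelope is convex in $\tau$. Hence $\tau\chi(\tau)$ is convex and tends to $0$ as $\tau\to0$. In particular, $\chi$ is nondecreasing.

The first lemma bounds all possible continuations from $x$ through the single function $\phi$. This is what lets different random choices compensate for each other.

**Lemma 1.** *For any sequence as in (7) and any $0<\tau\le\Delta$,*

$$
W\le2\tau g(x)+2(\Delta-\tau)g(x')-\Delta\tau\phi(\tau)+\Delta(\Delta-\tau)\phi(\Delta).
$$

*Proof.* Let $\bar v$ be the slope of $\bar\ell$, so that $x'=x-\Delta\bar v$. Taking $u=x$ in (7) gives $W=2\Delta\bar\ell(x)-\Delta^2\|\bar v\|^2$. Taking envelopes in $\bar\ell\le g$ gives $\bar\ell(x)-\tau\|\bar v\|^2/2\le g_\tau(x)$. Therefore

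$$
W\le2\Delta g(x)-\Delta\tau\phi(\tau)-(\Delta-\tau)\Delta\|\bar v\|^2.
$$

Using $x'$ as a candidate in the definition of $g_\Delta(x)$ gives $\Delta\|\bar v\|^2\ge2g(x)-2g(x')-\Delta\phi(\Delta)$. Substituting this proves the claim. ∎

### B.2 General Lyapunov function

For $t\ge0$, define

$$
\mathcal L_t(\theta)=2tm+t^2\|v\|^2+100te=2tg(x)+t^2\|v\|^2+98te\ge0.
$$

Fix a reference point $u$, and measure the size of a state by

$$
S_\Lambda(\theta)=\|x-u\|^2+\frac{e+2g(u)}{L}+2\Lambda g(u).
$$

We say that a block of mass $\Lambda$ has *defect* $\eta$ if, for every initial state $\theta$ and every $u$, its final state $\theta'$ and work $W$ satisfy

$$
\mathbb E\,\mathcal L_\Lambda(\theta')\le\mathbb E\,W+\eta S_\Lambda(\theta). \tag{8}
$$

Every block has finitely many outcomes, so these expectations are finite.

### B.3 Lyapunov upper bound for a base block

**Lemma 2.** *Every base block has defect $8\delta$.*

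*Proof.* Until they reach $4n$, the partial sums of the $c_s$ grow by a factor $1+1/(4n)$ per step, so they at least double every $4n$ steps. Thus at most $108nN+1$ of the $c_s$ are below 1, and $c_1+\dots+c_{M-1}\ge M/2$.

Extend (2) to $s=M$, and put $t_s=a_1+\dots+a_s$ and $b_s=t_s^2/a_s$. Then

$$
a_1\le\frac{\delta}{4L},\qquad a_s\le\frac{2\lambda}{M}\le\frac1{4L},\qquad b_M\ge\frac{\lambda M}{2}.
$$

For $s\ge2$, the $a_s$ are nondecreasing and satisfy $a_s\le t_{s-1}/(4n)$.

We track $U=2tm+t^2\|v\|^2-W$, where $t$ and $W$ are the mass and work so far. Direct expansion shows that a move leaves $U$ unchanged. Also, $U=0$ after the first refresh.

Let $\bar e_s$ and $e_s$ be the values of $e$ just before and just after move $s$. Condition on the state after that move. The next refresh increases $m$ by $e_s/n$ on average, and gives $\mathbb E\bar e_{s+1}=(1-1/n)e_s$. By (5) and (6), the expected change in $\|v\|^2$ is

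$$
\frac2n\langle v,g'(x)-v\rangle+\frac1{n^3}\sum_i\|f_i'(x)-y_i\|^2
\le\frac{2(\bar e_s-e_s)}{na_s}+\frac{2Le_s}{n^2}.
$$

Summing the resulting changes in $U$, its final value satisfies

$$
\mathbb EU\le\frac2n\Big[b_1\mathbb E\bar e_1-b_M\mathbb E\bar e_M+\sum_{s=1}^{M-1}d_s\mathbb Ee_s\Big],
\qquad d_s=\Big(1-\frac1n\Big)b_{s+1}-b_s+t_s+\frac{Lt_s^2}{n},
$$

where $\bar e_M$ is the final value of $e$.

We have $(1-\frac1n)(1+\frac1{4n})^2\le1-\frac1{2n}$. For $s\ge2$, this gives

$$
\frac{d_s}{b_s}\le-\frac1{2n}+\frac{a_s}{t_s}+\frac{La_s}{n}\le0.
$$

For $s=1$, we have $b_1=a_1$ and $b_2=4na_1(1+\frac1{4n})^2$, so $d_1\le4na_1$. Since $2b_M/n\ge100\lambda$, we obtain

$$
\mathbb E\,\mathcal L_\lambda(\theta')-\mathbb EW\le2a_1\mathbb E\bar e_1+8a_1\mathbb Ee_1. \tag{9}
$$

Write $S=S_\lambda(\theta)$. A refresh never increases $e$, so $\bar e_1\le e\le LS$. After the first refresh, (5) and the Cauchy–Schwarz inequality give

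$$
\|v\|\le L\|x-u\|+\sqrt{2Lg(u)}+\sqrt{2Le}\le2L\sqrt S.
$$

By (6), $e_1\le3LS$. So the right side of (9) is at most $26a_1LS\le8\delta S$. ∎

### B.4 Lyapunov upper bound for joined blocks

For a call Advance$(t,T,\gamma)$, put

$$
\Delta=T-t,\qquad \sigma=\frac\Delta t,\qquad \Omega=\frac{T^2}{\lambda^2},
$$

$$
A=(1+\gamma)(\gamma+\sigma),\qquad B=(1+\gamma)(1+\sigma),\qquad \tau=\frac{A\Delta}{A+B}.
$$

The last advance in Algorithm 1 starts from $t\in[\Lambda/3,\,0.72\Lambda)$, so it has $7/18<\sigma\le2$. From this and Table 2, every advance in the algorithm satisfies

$$
A/\sigma\le50,\qquad h\le2t/3,\qquad 1\le\Omega\le25000. \tag{10}
$$

Each direct sub-block has mass in $[\Lambda/500,\,\Lambda/2]$. There are fewer than 100 of them, because $1.0065^{91}>1.8$.

**Lemma 3.** *Suppose that an advance satisfies (10) and that its sub-block has defect $\eta$. Let $\theta$, $\theta^+$ and $\theta'$ be the states at its start, after its first move, and at its end. Then its work $W$ satisfies*

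$$
\mathbb E\,\mathcal L_T(\theta')-\mathcal L_t(\theta)-\mathbb EW\le t^2\big[A\chi(\tau)-B\chi(\Delta)\big]+\Omega\eta S_\lambda(\theta^+),
$$

*where $\chi$ is defined at $\theta$.*

*Proof.* From (3) we have $\Omega h^2=\gamma^2t^2$ and

$$
(\Omega-1)\tau=\Omega h+t=\frac{t^2A}{\Delta},\qquad
(\Omega-1)(\Delta-\tau)=\Omega\lambda-T=\frac{t^2B}{\Delta}.
$$

Write $W=\Omega W-(\Omega-1)W$. Apply (8) to the sub-block in the first term, and Lemma 1 to the second term. This gives

$$
\begin{aligned}
\mathbb EW\ge{}&\mathbb E\big[\Omega\mathcal L_\lambda(\theta')-2(\Omega\lambda-T)g(x')\big]\\
&+\big[2\Omega hm-\gamma^2t^2\|v\|^2-2(\Omega h+t)g(x)\big]\\
&+t^2A\phi(\tau)-t^2B\phi(\Delta)-\Omega\eta S_\lambda(\theta^+).
\end{aligned}
$$

The first bracket equals $\mathcal L_T(\theta')+98(\Omega\lambda-T)e'$, which is at least $\mathcal L_T(\theta')$. The second bracket equals

$$
-2tm-\gamma^2t^2\|v\|^2-2(A/\sigma)te\ \ge\ -\mathcal L_t(\theta)-(\gamma^2-1)t^2\|v\|^2.
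$$

The claim follows because $\gamma^2-1=A-B$. ∎

**Lemma 4.** *At each draw in step 3 of Algorithm 1, the conditional mean of $A\chi(\tau)-B\chi(\Delta)$ is nonpositive. In step 4, this quantity is itself nonpositive.*

*Proof.* In step 4 we have $A=B$, and $\chi$ is nondecreasing.

In step 3, the function $\chi$ is the same for all six options. For $j=0$, let $\tau_0=(A-B)\Delta/A$, so that $(A+B)\tau=A\tau_0+B\Delta$. Convexity of $s\mapsto s\chi(s)$ gives

$$
(A+B)\tau\chi(\tau)\le A\tau_0\chi(\tau_0)+B\Delta\chi(\Delta).
$$

Here $A-B=7/9$ and $\tau_0/t=\sigma/(4+3\sigma)\le1/5=\sigma_1$. Dividing by $\Delta$, we get

$$
A\chi(\tau)-B\chi(\Delta)\le\tfrac79\chi(\sigma_1t).
$$

For $j=1,2,3,4$, the ratios $\tau/t$ are $0.1$, $0.045$, $0.0187\ldots$ and $0.0064\ldots$, each at most $\sigma_{j+1}$. So option $j$ contributes at most $A_j\chi(\sigma_{j+1}t)-B_j\chi(\sigma_jt)$. Option 5 contributes at most $(A_5-B_5)\chi(\sigma_5t)=-\chi(\sigma_5t)$.

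With the weights (4), these six bounds sum to zero. ∎

**Lemma 5.** *Let $r=g(x)+e$ and $V=\|x-x^*\|^2+r/L$. From any state, a cycle of level $J$ ends in a state satisfying*

$$
\mathbb E\big[V'+\Lambda_Jr'\big]\le V.
$$

*Proof.* Suppose that $\Lambda>\lambda_0$ and that all direct sub-blocks of Block$(\Lambda)$ have defect $\eta\le2^{-23}$. Let $\theta_0$ be the initial state, with iterate $x_0$. At the end of each direct sub-block, define

$$
Y=S_\Lambda(\theta_0)+\mathcal L_t(\theta)-W,
$$

where $t$ and $W$ are the accumulated mass and work. By (7),

$$
Y\ge\|x-u\|^2+\mathcal L_t(\theta)+2(\Lambda-t+1/L)g(u)\ge0.
$$

We next bound the state after the following move, of size $h$. Using (6), (7) and $m\ge-e$,

$$
S_\lambda(\theta^+)\le\|x-u\|^2+(2h+2/L)e+2h^2\|v\|^2+2(h+\lambda+1/L)g(u)\le Y.
$$

The last inequality uses $h\le2t/3$, $h+\lambda\le\Lambda-t$ and $t\ge\lambda_0/3\ge1/L$.

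After the first sub-block, $\mathbb EY\le(1+\eta)S_\Lambda(\theta_0)$. By Lemmas 3 and 4, each advance multiplies $Y$ by at most $1+25000\eta$ in conditional expectation. Hence Block$(\Lambda)$ has defect

$$
(1+25000\eta)^{100}-1\le2^{23}\eta.
$$

Set $\eta_j=8\delta\,2^{23j}$. The choice of $\delta$ gives

$$
4L\Lambda_J\eta_J=1600\,nN\,2^{24J-25N}\le1.
$$

In particular, $\eta_j\le2^{-23}$ for $j<J$. Masses at least halve at each level of the recursion. So Lemma 2 and induction show that every block of mass at most $2^j\lambda_0$, with $j\le J$, has defect $\eta_j$.

Finally, apply (8) to the cycle with $u$ equal to its starting point. Then $S_{\Lambda_J}\le4\Lambda_Jr$, so $\mathbb E\mathcal L_{\Lambda_J}(\theta')\le\mathbb EW+r/L$. Adding (7) with $u=x^*$ gives

$$
\mathbb E\big[\|x'-x^*\|^2+\mathcal L_{\Lambda_J}(\theta')\big]\le V.
$$

The claim follows from $\mathcal L_{\Lambda_J}(\theta')\ge2\Lambda_Jr'$ and $\Lambda_J\ge1/L$. ∎

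### B.5 Verifying the constants

It remains to count iterations. This step determines the exponent.

**Lemma 6.** *The expected length of a cycle of level $J$ is at most $K_J=124\cdot2^{\beta J}M_J$.*

*Proof.* Consider a block that is not a base block, and rescale its mass to 1. Let $Q$ be the sum of the $\beta$-th powers of the masses of its direct sub-blocks. We first show that $\mathbb EQ\le1$.

Option $j\ge1$, taken at position $t$, adds $((1+\sigma_j)t)^\beta-t^\beta+\xi_jt^\beta$ to $Q$, where

$$
\xi_j=\Big(\frac{\sigma_j(1+\sigma_j)}{1+\sigma_j+\gamma_j}\Big)^\beta+1-(1+\sigma_j)^\beta.
$$

Table 2 gives $\sum_{j\ge1}w_j\xi_j\le0.041$ and $\sum_{j\ge1}w_j\sigma_j\le0.13$.

Let $t_*$ be the position from which the last advance starts. At every draw, option $j$ is $w_j$ times as likely as option 0, and option 0 ends the block. So for any function $\psi$ and any $j\ge1$,

$$
\mathbb E\sum_{\text{draws of }j}\psi(t)=w_j\,\mathbb E\big[\psi(t_*)\mathbf 1_{\{t_*<0.6\}}\big].
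$$

Taking $\psi(t)=t$ gives $\mathbb Et_*\le\frac13+0.13\,\mathbb Et_*$, hence $\mathbb Et_*-\frac13\le0.05$. Taking $\psi(t)=t^\beta$ gives $\mathbb EQ\le\mathbb EF(t_*)$, where

$$
F(t)=\begin{cases}1.041\,t^\beta+\Big(\dfrac{1-t}{1+4t/3}\Big)^\beta,&\frac13\le t<0.6,\\[2ex]
t^\beta+\Big(\dfrac{1-t}{1+t}\Big)^\beta,&0.6\le t\le0.72.\end{cases}
$$

We claim that $F(t)\le0.994+0.1(t-\frac13)$. On each interval below, bound both occurrences of $z\mapsto z^\beta$ by their tangents at the arguments corresponding to $t=\hat t$. The resulting upper bound is convex in $t$, because $(1-t)/(1+\gamma t)$ is convex. It therefore suffices to compare it with the line at the two endpoints.

| Interval | $\hat t$ | Upper bound at endpoints (rounded up) | Line at endpoints (rounded down) |
|---|---|---|---|
| $[1/3,\ 0.42]$ | $1/3$ | 0.9936, 1.0004 | 0.9940, 1.0026 |
| $[0.42,\ 0.6)$ | $0.5$ | 0.9993, 1.0170 | 1.0026, 1.0206 |
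| $[0.6,\ 0.72]$ | $0.6$ | 1.0146, 1.0266 | 1.0206, 1.0326 |

This proves the claim, so $\mathbb EQ\le0.994+0.005<1$.

By induction over the recursion, the $\beta$-th powers of the masses of all base blocks in a cycle have expected sum at most $\Lambda_J^\beta$. Each of these masses is at least $\lambda_0/500$. The expected number of base blocks is therefore at most $(500\cdot2^J)^\beta\le124\cdot2^{\beta J}$. Each accounts for $M_J$ iterations. ∎

### B.6 Convergence rate

Below, $C$ denotes an absolute constant that may change from line to line. The initialization gives $e=0$, so

$$
V_0=R^2+g(x^0)/L\le\tfrac32R^2.
$$

First consider the schedule of Section 4.3 without redrawing. By Lemma 5, $\mathbb EV$ does not increase from one cycle to the next. By Lemma 6 and Markov's inequality, the schedule is accepted with probability at least $1/2$. Since $r\ge0$, conditioning on acceptance at most doubles the expectation of the final $r$, which bounds $g(x^k)$.

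**The convex case.** The assumption on $k$ ensures that $k\ge D_0$. Let $J$ be the largest level with $D_J\le k$, so that the last cycle has level $J$. Lemma 5 gives

$$
\mathbb Eg(x^k)\le\frac{2V_0}{\Lambda_J}\le\frac{24LR^2}{2^JM_J}.
$$

Since $k<D_{J+1}\le12D_J$, we have $2^{-J}\le\big(C(J+1)^2M_J/k\big)^q$. Since $2^{\beta J}n\le k$, we also have $J+1\le C\log k$ and $M_J\le Cn\log k$. Hence

$$
\mathbb Eg(x^k)\le C\,LR^2\,\frac{n^{q-1}(\log k)^{3q-1}}{k^q}.
$$

The first bound of the theorem follows because $3q-1<3$.

**The strongly convex case.** Now $V\le(2/\mu+1/L)r\le3r/\mu$ in every state. Let $j$ be the smallest level with $\Lambda_j\ge3/\mu$. By Lemma 5, each cycle of level $j$ at least halves $\mathbb EV$, and no other cycle increases it. Since $r\le LV$,

$$
\mathbb Eg(x^k)\le2LV_0\,2^{-\lfloor k/D_j\rfloor}\le6LR^2\,2^{-k/D_j}.
$$

If $j=0$, then $D_j\le Cn\log(2n)$. Otherwise, minimality of $j$ and $M_j\le2M_{j-1}$ give $2^jM_j\le96\kappa$. In particular $2^jn\le\kappa$, so $j+1\le C\log(2\kappa)$ and $M_j\le Cn\log(2\kappa)$. Therefore

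$$
D_j=248(j+1)(j+2)\,(2^jM_j)^\beta M_j^{1-\beta}\le C\,n^{1-\beta}\kappa^\beta\log^3(2\kappa).
$$

In both cases $D_j\le K$, which proves the second bound. ∎
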